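# Sharp global convergence exponents of a regularized factorized quasi-Newton method for nonlinear least squares problems with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Zhang proved that their regularized factorized quasi-Newton method satisfies $\liminf\|\nabla f(x_k)\|=0$ if the level set is bounded and the gradient is Lipschitz continuous near it. Under the same assumption, and for arbitrary updates of the factor, we bound the total number of iterations with $\|\nabla f(x_k)\|\ge\varepsilon$. After a small change of the regularization parameter this number is $O(\varepsilon^{-2})$. If in addition $f$ is of class $C^p$, $p\ge2$, and its Hessian has nullity at most $\kappa\ge1$ at the stationary points, it is $O(\varepsilon^{-q^*})$ with $q^*=1+\min\{1,(\kappa-1)/(p-1)\}$. One may always take $\kappa$ equal to the number $n$ of variables, so every exponent larger than $1$ is valid for $C^\infty$ residuals. The constants depend on the problem. Examples show that $q^*$ cannot be lowered. For the unchanged method with regularization exponent $\nu$ we obtain the exponent $q^*+1+\nu$, which is sharp over arbitrary updates when $\kappa<n$.

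**Mathematical subject classification:** 90C53, 65K05, 90C60.

**Key words:** factorized quasi-Newton method, nonlinear least squares, global convergence, worst-case complexity, near-critical values.

## 1 Introduction

This paper studies the global rate of convergence of a regularized factorized quasi-Newton method for the problem

$$\min f(x)=\tfrac12\|r(x)\|^2,\qquad x\in R^n,\tag{1.1}$$

where $r:R^n\to R^m$ is continuously differentiable with Jacobian $J$. At an iterate $x_k$ we write $f_k=f(x_k)$, $J_k=J(x_k)$ and $g_k=\nabla f(x_k)=J_k^Tr(x_k)$. We measure the rate by

$$N(\varepsilon)=\#\{k:\|g_k\|\ge\varepsilon\},$$

which also bounds the first index with $\|g_k\|<\varepsilon$.

Factorized quasi-Newton methods [18, 22] approximate the Hessian by $(J_k+L_k)^T(J_k+L_k)$ and update the correction $L_k$ by a secant formula. Their classical theory is local. Zhou and Zhang [24] added a regularization term and an expanding line search. They proved $\liminf\|g_k\|=0$ for a bounded level set and a Lipschitz gradient, with no condition on $L_k$ [24, Theorem 2.6]. Globally convergent hybrid structured methods were given in [16, 23].

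The usual complexity bound for methods of this kind is $O(\varepsilon^{-2})$. It is known for Levenberg-Marquardt methods [14] and for regularized quasi-Newton methods with bounded matrices [13]. The available bounds deteriorate when the matrices grow [6, 13]. For steepest descent the bound can be refined to $o(\varepsilon^{-2})$ [7], but the exponent is sharp [4]. Specially designed quasi-Newton methods have dimension-dependent bounds of order $\varepsilon^{-13/8}$ [8] and $\varepsilon^{-3/2}$ [11] when the Hessian is Lipschitz continuous.

Other improvements need a different kind of method or a special class of functions. Exponents close to $1$ are obtained with derivatives of high order [1]. Algorithms that sample grids improve on $\varepsilon^{-2}$ in fixed dimension [2, 15]. For functions definable in an o-minimal structure and with bounded gradient trajectories, Josz [9] proved that the gradient method satisfies $\min_{j\le k}\|g_j\|=o(1/k)$. This is the earlier rate closest to ours. It rests on the Kurdyka-Łojasiewicz inequality, which can fail for $C^\infty$ functions.

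In the example of [4] the iterates go to infinity. We show that on a bounded level set smoothness alone lowers the exponent, although the method never uses higher derivatives. If $f\in C^p$ and the Hessian has nullity at most $\kappa\ge1$ at the stationary points, the exponent for a slight modification of the method of [24] is

$$q^*=1+\min\Big\{1,\frac{\kappa-1}{p-1}\Big\}.\tag{1.2}$$

It is smaller than $2$ for $p>\kappa$, smaller than $3/2$ for $p>2\kappa-1$, and tends to $1$ as $p\to\infty$. No convexity, error bound, Łojasiewicz inequality or bound on the matrices is assumed. The main tool is Yomdin's estimate of near-critical values [19, 20]. We are not aware of an earlier use of it for the complexity of descent methods. Our constants depend on the problem, including its dimension, so there is no conflict with the dimension-free lower bounds of [3].

Section 2 states the algorithm and proves the upper bounds. Section 3 carries them over to general minimization. Section 4 constructs examples with matching exponents.

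## 2 Algorithm and global convergence

We treat the method of [24] and its modification together. Matrix norms are Frobenius norms. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Algorithm 2.1 (Regularized factorized quasi-Newton method)**

**Step 1.** Choose $x_0\in R^n$, $L_0\in R^{m\times n}$, $\delta,\rho\in(0,1)$, $\beta>1/(1-\delta)$, $\epsilon_1,\epsilon_2,M>0$, $\nu\ge0$, and one of the rules

$$\text{(O)}\quad t_k=\|g_k\|,\qquad\qquad\text{(N)}\quad t_k=\min\{1,(k+1)^2\|g_k\|\}.$$

Set $k:=0$.

**Step 2.** Stop if $g_k=0$. Put $B_k=(J_k+L_k)^T(J_k+L_k)$. Write $k\in K_1$ if $\|B_k\|>\max\{M,1/t_k\}$, and $k\in K_2$ otherwise. Solve

$$(B_k+\mu_kI)d_k=-g_k,\qquad \mu_k=\begin{cases}\epsilon_1\|B_k\|,&k\in K_1,\\ \epsilon_2t_k^{\nu},&k\in K_2.\end{cases}\tag{2.1}$$

**Step 3.** Let $\alpha$ be the largest of $1,\rho,\rho^2,\dots$ such that

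$$f(x_k+\alpha d_k)\le f_k+\delta\alpha g_k^Td_k.\tag{2.2}$$

If $k\in K_1$ and $\alpha=1$, replace $\alpha$ by $\beta\alpha$ for as long as

$$f(x_k+\beta\alpha d_k)\le f(x_k+\alpha d_k)+\delta\beta\alpha g_k^Td_k.\tag{2.3}$$

Call the final value $\alpha_k$.

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$ and choose any $L_{k+1}\in R^{m\times n}$, for instance by the formulas of [18] or [22]. Increase $k$ by one and return to Step 2.

**Remark 2.1.** (i) With the original rule (O) this is the algorithm of [24], where $\nu$ is called $r$. Its choice of $\mu_k$ builds on work of Liu [10]. The new rule (N) relaxes the regularization only when $\|g_k\|<(k+1)^{-2}$. Comparison with a summable sequence is a familiar safeguard; see, for example, [21].

(ii) Since $B_k$ is positive semidefinite, we have $-g_k^Td_k\ge\mu_k\|d_k\|^2$ and

$$-g_k^Td_k\ge\frac{\|g_k\|^2}{\|B_k\|+\mu_k},\qquad \frac{(g_k^Td_k)^2}{\|d_k\|^2}\ge\frac{\mu_k\|g_k\|^2}{\|B_k\|+\mu_k}.\tag{2.4}$$

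From now on we suppose that the algorithm does not stop. A standard argument shows that the conclusion of [24, Theorem 2.6] holds for every continuously differentiable residual.

**Proposition 2.1.** *With either rule, Step 3 terminates, $\alpha_k$ satisfies (2.2), and $\liminf\|g_k\|=0$.*

**Proof.** Backtracking terminates because $g_k^Td_k<0$. If $\alpha$ satisfies (2.2) and (2.3), then $\beta\alpha$ satisfies (2.2). Since $f$ is bounded below, the expansion terminates too.

Suppose that $\inf\|g_k\|>0$. Then $\inf t_k>0$, so (2.1) and (2.4) give $-g_k^Td_k\ge c\|d_k\|$. By (2.2), $\sum\alpha_k\|d_k\|<\infty$, and $\{x_k\}$ converges. In particular $\{t_k\}$ is bounded, so $\|d_k\|\ge c$ on $K_2$. Hence for all large $k$ either (2.2) fails at $\alpha_k/\rho$ or (2.3) fails at $\alpha_k$. By the mean value theorem and continuity of $\nabla f$ at the limit,

$$\min\{1-\delta,\ \beta(1-\delta)-1\}\,(-g_k^Td_k)\le o(\|d_k\|).$$

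This contradicts $-g_k^Td_k\ge c\|d_k\|$. □

For the rates we use the assumption of [24] and an optional smoothness assumption.

**Assumption A.** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and $\nabla f$ is Lipschitz continuous with constant $L$ on a neighborhood of $\Omega$.

**Assumption B.** For some integers $p\ge2$ and $1\le\kappa\le n$, the function $f$ is of class $C^p$ near $\Omega$, and $\dim\ker\nabla^2f(x)\le\kappa$ at every stationary point $x\in\Omega$.

The condition on the kernel is void for $\kappa=n$. Put $G=\max\{1,\max_\Omega\|\nabla f\|\}$ and

$$\sigma=\begin{cases}0&\text{under Assumption A alone},\\ \max\{0,\frac{p-\kappa}{p-1}\}&\text{under Assumptions A and B},\end{cases}\qquad q^*=2-\sigma.$$

In the second case this agrees with (1.2). In both cases $0\le\sigma\le1$.

The first lemma is a quantitative form of [24, Lemmas 2.3 and 2.4].

**Lemma 2.2.** *Let Assumption A hold. With either rule there is $c>0$, independent of $k$ and of the matrices $L_k$, such that*

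$$f_k-f_{k+1}\ge c\,t_k^{1+\nu}\|g_k\|^2.\tag{2.5}$$

**Proof.** Put $a_k=-g_k^Td_k/(L\|d_k\|^2)$. Let $[0,\bar\alpha]$ be the largest interval on which $f(x_k+\alpha d_k)\le f_k$. The corresponding segment lies in $\Omega$, so $0<\bar\alpha<\infty$ and

$$\nabla f(x_k+\alpha d_k)^Td_k\le(1-\alpha/a_k)\,g_k^Td_k,\qquad 0\le\alpha\le\bar\alpha.\tag{2.6}$$

Integrating and using $f(x_k+\bar\alpha d_k)=f_k$, we get $\bar\alpha\ge2a_k$. Integration also shows that (2.2) holds for $0\le\alpha\le2(1-\delta)a_k$. Therefore

$$\alpha_k<1\quad\Longrightarrow\quad\alpha_k\ge2\rho(1-\delta)a_k.\tag{2.7}$$

If $k\in K_1$ and $\alpha_k\ge1$, then (2.3) fails at $\alpha_k$. Either $\beta\alpha_k>2a_k$, or we may integrate (2.6) over $[\alpha_k,\beta\alpha_k]$ and obtain

$$\alpha_k\ge\frac{2(\beta(1-\delta)-1)}{\beta^2-1}\,a_k.$$

Thus $\alpha_k\ge ca_k$ unless $k\in K_2$ and $\alpha_k=1$.

Now (2.2) and (2.4) give $f_k-f_{k+1}\ge c\|g_k\|^2$ for $k\in K_1$, and

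$$f_k-f_{k+1}\ge c\,\frac{\min\{1,\mu_k\}}{\|B_k\|+\mu_k}\,\|g_k\|^2\qquad\text{for }k\in K_2.$$

Since $t_k\le G$, we have $\|B_k\|+\mu_k\le C/t_k$ and $\min\{1,\mu_k\}\ge ct_k^\nu$ on $K_2$. Hence (2.5) holds in both cases. □

The classical complexity argument compares the decreases (2.5) with the length of the whole range of $f$. However, a point with small gradient has its value in

$$\Sigma(u)=\{f(x):x\in\Omega,\ \|\nabla f(x)\|\le u\},$$

and this set is small when $f$ is smooth. We use the following theorem of Yomdin [19]; see also [20].

**Lemma 2.3 (Yomdin).** *For all positive integers $\kappa,p$ there is $N_0$ with the following property. If $P$ is a polynomial of degree at most $p$ on $R^\kappa$, $\mathbb B$ is a ball of radius $h$, and $u>0$, then $\{P(z):z\in\mathbb B,\ \|\nabla P(z)\|\le u\}$ can be covered by $N_0$ intervals of length $uh$.*

For $\kappa=n$, the next lemma and its proof are a case of Yomdin's quantitative Sard theorem. The classical Lyapunov-Schmidt reduction replaces $n$ by $\kappa$.

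**Lemma 2.4.** *Let Assumptions A and B hold. For $0<u\le G$, the set $\Sigma(u)$ can be covered by at most $Cu^{-\kappa/(p-1)}$ intervals of length $u^{p/(p-1)}$.*

**Proof.** Since $f(\Omega)$ is bounded, we may assume that $u$ is small. The stationary points in $\Omega$ form a compact set, and any neighborhood of this set contains $\{x\in\Omega:\|\nabla f(x)\|\le u\}$ for small $u$. It is therefore enough to treat a small neighborhood of one stationary point, which we take as the origin.

Choose orthogonal coordinates $x=(z,y)\in R^\kappa\times R^{n-\kappa}$ such that $\nabla^2_{yy}f(0)$ is nonsingular. Apply the inverse function theorem to $(z,y)\mapsto(z,\nabla_yf(z,y))$. It gives a $C^{p-1}$ map $\psi$ such that, near the origin,

$$\nabla_yf(z,\psi(z))=0,\qquad\|y-\psi(z)\|\le C\|\nabla_yf(z,y)\|.$$

Put $\phi(z)=f(z,\psi(z))$, or $\phi=f$ if $\kappa=n$. Then $\nabla\phi(z)=\nabla_zf(z,\psi(z))$ is of class $C^{p-1}$, so $\phi\in C^p$. If $\|\nabla f(z,y)\|\le u$, then

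$$\|\nabla\phi(z)\|\le Cu,\qquad|f(z,y)-\phi(z)|\le Cu^2.\tag{2.8}$$

Let $h=u^{1/(p-1)}$, and cover the range of $z$ by at most $Ch^{-\kappa}$ balls of radius $h$. On each ball, the Taylor polynomial $P$ of $\phi$ of degree $p-1$ at the center satisfies

$$|\phi-P|\le Ch^p,\qquad\|\nabla\phi-\nabla P\|\le Ch^{p-1}=Cu.$$

For a point satisfying (2.8) we thus have $\|\nabla P(z)\|\le Cu$. By Lemma 2.3, $P(z)$ lies in one of $N_0$ intervals of length $Cuh=Ch^p$. Moreover, $|f(z,y)-P(z)|\le Ch^p$, because $u^2\le h^p$. So each ball contributes a bounded number of intervals of length $h^p$. □

**Lemma 2.5.** *Let Assumption A hold and let $\omega>1$. If Assumption B is used, suppose also that $\omega\ge p/(p-1)$. Let $x_k$, $k\in\mathcal K$, be any points of $\Omega$ such that, for some $c_0>0$,*

$$|f_j-f_k|\ge c_0\min\{\|g_j\|,\|g_k\|\}^{\omega}\qquad(j,k\in\mathcal K,\ j\ne k).\tag{2.9}$$

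*Then $\#\{k\in\mathcal K:\|g_k\|\ge\varepsilon\}\le C\varepsilon^{\sigma-\omega}$ for $0<\varepsilon\le1$, where $C$ does not depend on the choice of the points.*

**Proof.** For $0<u\le G$, let $n(u)$ be the number of $k\in\mathcal K$ with $u/2<\|g_k\|\le u$. The corresponding values $f_k$ lie in $\Sigma(u)$ and are at least $c_0(u/2)^\omega$ apart. Boundedness of $f(\Omega)$ gives $n(u)\le Cu^{-\omega}$. Under Assumption B, Lemma 2.4 also gives

$$n(u)\le Cu^{-\frac{\kappa}{p-1}}\Big(1+u^{\frac p{p-1}-\omega}\Big)\le Cu^{\frac{p-\kappa}{p-1}-\omega}.$$

Hence $n(u)\le Cu^{\sigma-\omega}$. Sum over those $u=2^{-i}G$, $i\ge0$, that are at least $\varepsilon$. Since $\omega>\sigma$, this geometric sum is at most $C\varepsilon^{\sigma-\omega}$. □

We can now prove the main result.

**Theorem 2.6.** *Let Assumption A hold and let $\{x_k\}$ be generated by Algorithm 2.1 with arbitrary matrices $L_k$. Let $q^*=2$, or let $q^*$ be given by (1.2) if Assumption B also holds. Then $\lim\|g_k\|=0$, and for $0<\varepsilon\le1$,*

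$$N(\varepsilon)\le\begin{cases}C\varepsilon^{-q^*}&\text{with rule (N)},\\ C\varepsilon^{-(q^*+1+\nu)}&\text{with rule (O)}.\end{cases}$$

*The constant $C$ does not depend on $\varepsilon$ or on the matrices $L_k$. In particular, if $r\in C^\infty$ and $\Omega$ is bounded, then rule (N) gives $N(\varepsilon)=O(\varepsilon^{-q})$ for every $q>1$.*

**Proof.** The sequence $\{f_k\}$ decreases, so $f_j-f_k\ge f_j-f_{j+1}$ for $j<k$. With rule (O), Lemma 2.2 therefore gives (2.9) for all indices, with $\omega=3+\nu$. Lemma 2.5 yields the exponent $3+\nu-\sigma=q^*+1+\nu$.

With rule (N), Lemma 2.2 gives (2.9) on $\mathcal K=\{k:t_k=1\}$, with $\omega=2$. These indices contribute at most $C\varepsilon^{-q^*}$. If $k\notin\mathcal K$ and $\|g_k\|\ge\varepsilon$, then $(k+1)^2\varepsilon<1$. There are at most $\varepsilon^{-1/2}\le\varepsilon^{-q^*}$ such indices.

In both cases $N(\varepsilon)$ is finite for every $\varepsilon$, so $g_k\to0$. For the last statement take $\kappa=n$ and $p$ large. □

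The factor $(k+1)^2$ does not prevent the regularization from vanishing. Superlinear convergence is still obtained under the Dennis-Moré condition [5].

**Proposition 2.7.** *Let Assumption A hold and use rule (N) with $\nu>0$ and $\delta<1/2$. Suppose that $x_k\to x^*$, that $f\in C^2$ near $x^*$, and that $H=\nabla^2f(x^*)$ is positive definite. If $\{B_k\}$ is bounded and $\|(B_k-H)d_k\|=o(\|d_k\|)$, then $\mu_k\to0$, $\alpha_k=1$ for large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof.** By Theorem 2.6, $x^*$ is stationary. Put $u_k=(k+1)^4(f_k-f(x^*))$. For large $k$, the quantities $f_k-f(x^*)$ and $\|g_k\|^2$ agree up to constant factors, and hence so do $\min\{1,u_k\}$ and $t_k^2$. By (2.5),

$$u_{k+1}\le\Big(\frac{k+2}{k+1}\Big)^4\Big(1-c\min\{1,u_k\}^{(1+\nu)/2}\Big)u_k.$$

Fix $a\in(0,1)$. For large $k$, the sequence contracts by a fixed factor when $u_k\ge a$, and $u_{k+1}\le2a$ when $u_k<a$. So $\limsup u_k\le2a$, and therefore $t_k\to0$.

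Since $\{B_k\}$ is bounded, $k\in K_2$ for large $k$ and $\mu_k\to0$. Thus $g_k+Hd_k=o(\|d_k\|)$, which gives $\|d_k\|=O(\|g_k\|)$ and $-g_k^Td_k\ge c\|d_k\|^2$. By Taylor's formula,

$$f(x_k+d_k)-f_k=\tfrac12g_k^Td_k+o(\|d_k\|^2).$$

So the unit step is accepted for large $k$, and $g_{k+1}=g_k+Hd_k+o(\|d_k\|)=o(\|g_k\|)$. As $H$ is nonsingular, the convergence is Q-superlinear. □

## 3 Application to nonlinear optimization

Let $f:R^n\to R$ now be any continuously differentiable function satisfying Assumption A. Section 2 used the least squares structure only to know that $f$ is bounded below and that $B_k$ is positive semidefinite.

Zhou and Zhang [24, Corollary 3.1] obtained $\liminf\|g_k\|=0$ for the regularized BFGS and DFP methods on strictly convex functions. These methods generate $B_k$ in Algorithm 2.1 by the BFGS or DFP formula from a positive definite $B_0$. To define them for nonconvex $f$, we skip the update when $(g_{k+1}-g_k)^T(x_{k+1}-x_k)\le0$.

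Lemma 2.5 does not refer to an algorithm, so it also applies to the gradient method and to the cubic regularization of Newton's method [12]. The latter takes $x_{k+1}=x_k+s_k$, where $s_k$ is a global minimizer of

$$g_k^Ts+\tfrac12s^T\nabla^2f(x_k)s+\tfrac{L_H}6\|s\|^3$$

and $L_H>0$ is a Lipschitz constant of $\nabla^2f$ on $R^n$.

**Corollary 3.1.** *Let Assumptions A and B hold, and let $q^*$ be given by (1.2).*

*(i) The regularized BFGS and DFP methods satisfy the bounds of Theorem 2.6.*

*(ii) The gradient method, with a constant stepsize in $(0,1/L]$ or with the backtracking rule (2.2), satisfies $N(\varepsilon)=O(\varepsilon^{-q^*})$.*

*(iii) If $p\ge3$ and $\nabla^2f$ is Lipschitz continuous on $R^n$, cubic regularization satisfies $N(\varepsilon)=O(\varepsilon^{-(q^*-1/2)})$.*

**Proof.** In (i) the matrices remain positive definite, so the proof of Theorem 2.6 applies.

In (ii), inequalities (2.6) and (2.7) with $d_k=-g_k$ give $f_k-f_{k+1}\ge c\|g_k\|^2$. Apply Lemma 2.5 with $\omega=2$.

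In (iii), Nesterov and Polyak [12] proved that $\|g_{k+1}\|\le L_H\|s_k\|^2$ and $f_k-f_{k+1}\ge L_H\|s_k\|^3/12$. Hence $f_j-f_k\ge c\|g_k\|^{3/2}$ for $j<k$. Apply Lemma 2.5 with $\omega=3/2\ge p/(p-1)$. □

For $C^\infty$ functions satisfying the assumptions of (iii), the classical exponent $3/2$ may thus be replaced by any number larger than $1/2$.

## 4 Worst-case examples

We now construct problems on which the iterates must follow a long valley through many nearly flat regions. The self-similar arrangement is modelled on Whitney's example [17]. The additional work is to keep the discrete iterates inside the valley. We write $z=(z^1,z')\in R\times R^{\kappa-1}$, denote the first unit vector by $e_1$, and denote closed balls by $\mathbb B(a,h)$.

The first lemma builds a valley that contains many small copies of a straight valley.

**Lemma 4.1.** *Let $0<\hat\kappa<\kappa$ and $b>\max\{2,\hat\kappa\}$. There exist*

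- *a number $h\in(0,1)$, an integer $Q\ge\max\{2,h^{-\hat\kappa}\}$, and disjoint balls $\mathbb B(a_i,5h)\subset\mathbb B(0,\frac12)$, $1\le i\le Q$;*
- *numbers $\pi_1>\dots>\pi_Q$ such that the intervals $\pi_i+h^b[-5,5]$ are disjoint subsets of $(-\frac12,\frac12)$;*
- *constants $A,\eta,\tau_0>0$ with $\eta\le\frac12$ and $A\eta^2\le\frac12$, a function $W\in C^\infty(R^\kappa)$, and a set $T\subset R^\kappa$,*

*such that the following statements hold, where*

$$V(z)=-z^1+A\|z'\|^2,\quad Z=\{z:\|z'\|\le\eta\},\quad S_i(z)=a_i+hz,\quad R_i(v)=\pi_i+h^bv.$$

*(i) Outside $\mathbb B(0,1)$, $W=V$ and $T$ coincides with $Z$. On $\mathbb B(a_i,4h)$, $W=R_i\circ V\circ S_i^{-1}$ and $T$ coincides with $S_i(Z)$.*

*(ii) On $T$, $\|\nabla W\|$ is bounded and bounded away from zero. Also $|W|\le5$ on $T\cap\mathbb B(0,4)$, and $|W-\pi_i|>2h^b$ on $T\setminus\mathbb B(a_i,4h)$.*

*(iii) If $z\in T$ and $0\le\tau\le\tau_0$, then $z-\tau\nabla W(z)\in T$.*

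**Proof.** *The curve.* Take a cubic grid of mesh $24h$ in a fixed coordinate cube contained in $\mathbb B(0,\frac14)$. It has at least $ch^{-\kappa}$ points. For small $h$ we can select $Q=\lceil h^{-\hat\kappa}\rceil$ of them as centers. We then also have $10Qh^b<1$, so the numbers $\pi_i$ exist.

There is a smooth embedded curve $\gamma:R\to R^\kappa$, parametrized by arclength, with two properties. It coincides with the first coordinate axis where $\|z\|\ge\frac23$, and it meets each $\mathbb B(a_i,5h)$ exactly in the diameter parallel to $e_1$. All these pieces are traversed in the direction $e_1$.

For $\kappa=1$ take the axis itself. For $\kappa\ge2$, order the grid lines parallel to $e_1$ so that consecutive lines are neighbors. Follow each line from $z^1=-\frac13$ to $z^1=\frac13$, and return halfway between it and the next line. Join the two free ends to the half-axes at $\mp\frac12e_1$ and round the corners. Number the centers so that $a_i=\gamma(s_i)$ with $s_1<\dots<s_Q$.

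*The function.* Choose smooth functions $\varphi,\chi,\zeta$ on $R$ with $\varphi'<0$, $\chi>0$, $\zeta>0$ and

$$\begin{aligned}&\varphi(s)=-\gamma^1(s),&&\chi=1,&&\zeta=1&&\text{if }\|\gamma(s)\|\ge\tfrac23,\\&\varphi(s)=\pi_i-h^{b-1}(s-s_i),&&\chi=h^{b-2},&&\zeta=h&&\text{if }|s-s_i|\le5h.\end{aligned}$$

This is possible because the prescribed ranges of $\varphi$ are disjoint and occur in decreasing order. Fix $A>0$ such that $A\chi\zeta\ge|\zeta'\varphi'|$ on $R$.

The curve has a tubular neighborhood of some radius $\eta_0<h/2$. In it, the parameter $s=s(z)$ of the nearest point of the curve and the squared distance $D=D(z)$ to the curve are smooth. They satisfy

$$\nabla s^T\nabla D=0,\qquad\|\nabla D\|^2=4D,\qquad\|\nabla s\|=1+O(\sqrt D).$$

In this neighborhood define

$$W=\varphi(s)+A\chi(s)D,\qquad\Psi=D-\eta^2\zeta(s)^2,\qquad T=\{\Psi\le0\}.$$

This $W$ agrees with $V$ where $\|z\|>\frac56$, and with $R_i\circ V\circ S_i^{-1}$ where $\|z-a_i\|<\frac92h$. The three formulas therefore define one smooth function on the union of their open domains. A cutoff extends it to $R^\kappa$ without changing it on $\{\|z\|\ge1\}$, on the balls $\mathbb B(a_i,4h)$, or on $\{D\le\eta_0^2/4\}$. For small $\eta$, the set $T$ lies in $\{D\le\eta_0^2/16\}$ and (i) holds.

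*The estimates.* On $T$ we have $\nabla W=(\varphi'+A\chi'D)\nabla s+A\chi\nabla D$. For small $\eta$ this gives the gradient bounds in (ii). We may also assume that $0\le W-\varphi(s)\le h^b/2$ on $T$. Since $|\varphi(s)|\le\max\{\frac23,\|\gamma(s)\|\}$, we get $|W|\le5$ on $T\cap\mathbb B(0,4)$. If $z\in T\setminus\mathbb B(a_i,4h)$, then $|s-s_i|\ge3h$, so $|\varphi(s)-\pi_i|\ge3h^b$. This proves (ii).

Where $\Psi=0$, we have

$$\nabla\Psi^T\nabla W=2\eta^2\zeta\,\big(2A\chi\zeta-\zeta'\varphi'+O(\eta)\big).$$

For a fixed small $\eta$ this is bounded below by a positive constant. Outside a compact set, $\Psi$ and $\nabla W$ do not depend on $z^1$. By compactness there is thus $c>0$ such that $\nabla\Psi^T\nabla W\ge c$ where $-c\le\Psi\le0$. For $z\in T$ and small $\tau$,

$$\Psi(z-\tau\nabla W(z))\le\Psi(z)-\tau\nabla\Psi(z)^T\nabla W(z)+C\tau^2.$$

If $\tau_0$ is small enough, the right side is nonpositive for $0\le\tau\le\tau_0$, both when $\Psi(z)\ge-c$ and when $\Psi(z)<-c$. This proves (iii). □

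We next insert the valley into its own small copies.

**Lemma 4.2.** *Let $\kappa\ge1$ and $p\ge2$ be integers, and let $0<q<q^*$ with $q^*$ as in (1.2). There exist a function $F\in C^p(R^\kappa)$ with $F\ge1$, bounded level sets and Lipschitz gradient, a point $z_0$, and a number $\bar\tau>0$ with the following property. For all $\omega\ge0$ and $\Gamma>0$ there is $c>0$ such that, for every $k\ge0$, the relations*

$$z_{j+1}=z_j-\tau_j\nabla F(z_j),\qquad0\le\tau_j\le\min\{\bar\tau,\Gamma\|\nabla F(z_j)\|^\omega\}\qquad(0\le j<k)\tag{4.1}$$

*imply $\|\nabla F(z_k)\|\ge c\,(k+1)^{-1/(q+\omega)}$.*

**Proof.** Choose $0<\hat\kappa<\min\{\kappa,p\}$, $b>p$ and an integer $P\ge1$ such that

$$1+\frac{\hat\kappa P/(P+1)-1}{b-1}\ge q.\tag{4.2}$$

Apply Lemma 4.1, and put $\lambda=h^{b-1}$ and $z_0=-3e_1$.

*Step 1: functions indexed by trees.* For a word $w=i_1\cdots i_j$ in the letters $1,\dots,Q$, put $|w|=j$ and

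$$S_w=S_{i_1}\circ\dots\circ S_{i_j},\qquad Y_w=R_{i_1}\circ\dots\circ R_{i_j}([-2,2]).$$

For the empty word both compositions are the identity. The intervals $Y_w$ shrink when $w$ is extended, and they are disjoint for distinct words of equal length.

A *tree* $\mathcal T$ is a set of words that contains all prefixes of its members. Define

$$F_{\mathcal T}=V+\sum_{w\in\mathcal T}h^{b|w|}(W-V)\circ S_w^{-1},\qquad\Delta_{\mathcal T}(v)=\#\{w\in\mathcal T:v\in Y_w\}.$$

The terms with $|w|=j$ have disjoint supports in $\mathbb B(0,1)$, and their derivatives of order at most $p$ are $O(h^{(b-p)j})$. So the series converges uniformly with these derivatives. Thus $F_{\mathcal T}\in C^p$, and $\nabla F_{\mathcal T}$ has a Lipschitz constant $\bar L$ independent of $\mathcal T$.

If $\mathcal T$ is nonempty and $\mathcal T_i=\{w:iw\in\mathcal T\}$, then

$$F_{\mathcal T}=W\ \text{ outside }\bigcup_i\mathbb B(a_i,h),\qquad F_{\mathcal T}=R_i\circ F_{\mathcal T_i}\circ S_i^{-1}\ \text{ on }\mathbb B(a_i,4h).\tag{4.3}$$

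For finite trees define sets $T_{\mathcal T}$ recursively. For the empty tree take $Z$. Otherwise let $T_{\mathcal T}$ coincide with $S_i(T_{\mathcal T_i})$ in $\mathbb B(a_i,h)$ and with $T$ outside these balls. Every $T_{\mathcal T}$ coincides with $Z$ outside $\mathbb B(0,1)$. For nonempty $\mathcal T$ it therefore coincides with $S_i(T_{\mathcal T_i})$ on all of $\mathbb B(a_i,4h)$.

*Step 2: uniform properties.* We claim that there are $C_0$ and $\bar\tau>0$ such that, for every finite tree and every $z\in T_{\mathcal T}$,

- (a) $|F_{\mathcal T}(z)|\le5$ if $\|z\|\le4$;
- (b) $C_0^{-1}\le\lambda^{-\Delta_{\mathcal T}(F_{\mathcal T}(z))}\|\nabla F_{\mathcal T}(z)\|\le C_0$;
- (c) $z-\tau\nabla F_{\mathcal T}(z)\in T_{\mathcal T}$ for $0\le\tau\le\bar\tau$.

Choose $C_0$ so that $\|\nabla V\|$ on $Z$ and $\|\nabla W\|$ on $T$ lie in $[C_0^{-1},\lambda C_0]$. Put

$$\bar\tau=\min\{\tau_0,\ 1/(2A),\ h/C_0,\ 1/(2\bar L)\}.$$

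The claims hold for the empty tree. We use induction on the number of words.

If $z$ lies in none of the balls $\mathbb B(a_i,4h)$, Lemma 4.1(ii) gives (a) and $\Delta_{\mathcal T}(F_{\mathcal T}(z))\le1$, hence (b). If $z=S_i(\tilde z)$ with $\|\tilde z\|\le4$, then $\tilde v=F_{\mathcal T_i}(\tilde z)\in[-5,5]$ by induction. So $F_{\mathcal T}(z)=R_i(\tilde v)$ lies in $(-\frac12,\frac12)$ and in no $Y_j$ with $j\ne i$. Therefore

$$\Delta_{\mathcal T}(F_{\mathcal T}(z))=1+\Delta_{\mathcal T_i}(\tilde v),\qquad\nabla F_{\mathcal T}(z)=\lambda\nabla F_{\mathcal T_i}(\tilde z),$$

and (a) and (b) follow.

By (b), the step in (c) has length at most $h$. If $z=S_i(\tilde z)\in\mathbb B(a_i,3h)$, the new point is

$$S_i\big(\tilde z-\tau h^{b-2}\nabla F_{\mathcal T_i}(\tilde z)\big).$$

It lies in $\mathbb B(a_i,4h)$, and in $S_i(T_{\mathcal T_i})$ by induction. If $z$ lies in none of the balls $\mathbb B(a_i,3h)$, the new point lies in $T$ by Lemma 4.1(iii), and it lies outside all $\mathbb B(a_i,h)$. This proves (c).

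*Step 3: counting the steps.* Let $w_\ell$ consist of $\ell$ copies of the letter $Q$. For $\bar\ell\le\infty$ let $\mathcal T^{\bar\ell}$ be the tree of all words $w_\ell w$ with finite $\ell$, $0\le\ell\le\bar\ell$, and $|w|\le P\ell$. Put

$$v_\ell=\max Y_{w_\ell},\qquad\varepsilon_\ell=\lambda^{(P+1)\ell}.$$

First let $\bar\ell$ be finite, and let (4.1) hold for $F=F_{\mathcal T^{\bar\ell}}$. By (c), the polygon through $z_0,\dots,z_k$ lies in $T_{\mathcal T^{\bar\ell}}$. The constants below do not depend on $\bar\ell$.

Suppose that $F(z_k)>v_{\ell+1}$. A word $w$ of the tree with $F(z_k)\in Y_w$ cannot begin with $w_{\ell+1}$, so $|w|\le(P+1)\ell$. There is at most one such word of each length. By (b),

$$F(z_k)>v_{\ell+1}\quad\Longrightarrow\quad\|\nabla F(z_k)\|\ge c\,\varepsilon_\ell.\tag{4.4}$$

Suppose instead that $F(z_k)\le v_{\ell+1}$, where $1\le\ell\le\bar\ell$. Let $E$ be the union of the intervals $Y_{w_\ell1w}$ with $|w|=P\ell-1$. Then $E\subset(v_{\ell+1},2]$, the measure of $E$ is $4Q^{P\ell-1}h^{b(P+1)\ell}$, and $\Delta_{\mathcal T^{\bar\ell}}\ge(P+1)\ell$ on $E$. Since $F(z_0)=3$, the function $F$ takes every value in $E$ on the polygon.

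On the segment $[z_j,z_{j+1}]$, the gradient differs from $\nabla F(z_j)$ by at most $\frac12\|\nabla F(z_j)\|$. If $F$ takes a value in $E$ on this segment, (b) gives $\|\nabla F(z_j)\|\le2C_0\varepsilon_\ell$. The image of the segment under $F$ then has length at most

$$\tfrac32\tau_j\|\nabla F(z_j)\|^2\le C\varepsilon_\ell^{2+\omega}.$$

These images cover $E$. Using $Q\ge h^{-\hat\kappa}$ and (4.2), we obtain

$$F(z_k)\le v_{\ell+1}\quad\Longrightarrow\quad k\ge c\,h^{b(P+1)\ell-\hat\kappa P\ell}\,\varepsilon_\ell^{-2-\omega}\ge c\,\varepsilon_\ell^{-(q+\omega)}.\tag{4.5}$$

For given $k$ and all large $\bar\ell$, (4.5) forces $F(z_k)>v_{\bar\ell+1}$. Let $\ell\ge1$ be the smallest index with $F(z_k)>v_{\ell+1}$. Apply (4.4) to $\ell$ and, if $\ell\ge2$, apply (4.5) to $\ell-1$. This gives

$$\|\nabla F(z_k)\|\ge c\,(k+1)^{-1/(q+\omega)}.\tag{4.6}$$

The steps do not increase $F$, so $-2\le F(z_k)\le3$. Outside the unit ball we have $F=V$ and $\|z_k'\|\le\eta$. Hence $\|z_k\|\le4$.

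*Step 4: passage to the limit.* Let (4.1) hold for $F_{\mathcal T^\infty}$. Use the same stepsizes $\tau_0,\dots,\tau_{k-1}$ of (4.1) for $F_{\mathcal T^{\bar\ell}}$. As $\bar\ell\to\infty$, the resulting points and gradients converge to those of $F_{\mathcal T^\infty}$. For large $\bar\ell$ they satisfy (4.1) with $2\Gamma$ in place of $\Gamma$. So (4.6) and $\|z_k\|\le4$ hold for $F_{\mathcal T^\infty}$ as well.

Finally, add to $F_{\mathcal T^\infty}$ a smooth function that vanishes on $\mathbb B(0,5)$ and equals $\|z\|^2$ outside $\mathbb B(0,6)$, and add a large constant. This does not change the sequences (4.1), and the resulting $F$ has all the stated properties. □

**Theorem 4.3.** *Let $p\ge2$ and $1\le\kappa\le n$ be integers, and let $\frac12\le q<q^*$ with $q^*$ as in (1.2). Fix the scalar parameters of the method. In each case below there exist a $C^p$ residual and a starting point that satisfy Assumptions A and B and for which the stated bound holds for all $k$.*

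*(i) Algorithm 2.1 with rule (N) and $L_k\equiv0$ satisfies $\|g_k\|\ge(k+1)^{-1/q}$.*

*(ii) If $\kappa<n$, Algorithm 2.1 with rule (O) and suitable $L_k$ satisfies $\|g_k\|\ge c\,(k+1)^{-1/(q+1+\nu)}$.*

*(iii) The gradient method of Corollary 3.1(ii) satisfies $\|g_k\|\ge c\,(k+1)^{-1/q}$.*

*Hence the corresponding exponents in Theorem 2.6 and Corollary 3.1(ii) cannot be lowered.*

**Proof.** Let $F,z_0,\bar\tau$ be given by Lemma 4.2, and write $x=(z,y)\in R^\kappa\times R^{n-\kappa}$. We use

$$f(x)=\theta\,\Theta^2F(z/\Theta)+\tfrac12\|y\|^2+C_1,\qquad r=\sqrt{2f},\qquad x_0=(\Theta z_0,0),$$

with $m=1$, $\theta,\Theta>0$ and $C_1\ge0$. Then $r\in C^p$, and Assumptions A and B hold.

(i) Let $c$ be the constant of Lemma 4.2 for $\omega=0$ and $\Gamma=\bar\tau$. Take $\theta=\epsilon_2\bar\tau$ and $\Theta=1/(\theta c)$. We have $B_k=g_kg_k^T/(2f_k)$, so $\|B_k\|\le M$ if $C_1$ is large. Then $k\in K_2$, $\alpha_k\le1$ and $d_k=-g_k/(\mu_k+\|B_k\|)$. In particular $y$ stays zero.

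Suppose that $t_j=1$ for all $j<k$. The first components of $x_j/\Theta$ then satisfy (4.1) with $\tau_j\le\theta/\epsilon_2=\bar\tau$. Therefore

$$\|g_k\|\ge(k+1)^{-1/q}\ge(k+1)^{-2},$$

and $t_k=1$. The claim follows by induction.

(ii) Take $\Theta=1$ and $C_1=0$. We move only one coordinate of $y$ and treat $y$ as a scalar. At the current iterate we omit the index $k$ and write $g=(u,y)$, where $u=\theta\nabla F(z)$. Since $f$ decreases, $F(z)\le F(z_0)$, and so $\|u\|\le C\theta$.

Suppose first that $\nu>0$. Put

$$\bar\mu=\epsilon_2(2\|u\|)^\nu,\qquad\Lambda=(\|u\|^3/\bar\mu)^{1/2},\qquad X=\bar\mu\Lambda=\|u\|^3/\Lambda.$$

Thus $X$ is a constant multiple of $\|u\|^{(3+\nu)/2}$. Let $c_2=\min\{\delta,\rho(1-\delta)\}$ and $C_2=36/c_2$. Choose $\theta$ so small that $\nabla f$ has Lipschitz constant $1$ and, for $\|u\|\le C\theta$,

$$\max\{64\bar\mu\|u\|,\ 32\|u\|,\ C_2\bar\mu\}\le1,\qquad 8\theta\|u\|\le\bar\tau,$$

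$$C_2X\le\|u\|,\qquad(1-8\|u\|)^{(3+\nu)/2}\ge1-c_2/2.$$

We choose the matrices so that

$$u\ne0,\qquad|y|\le C_2X\tag{4.7}$$

at every iterate. This holds at $x_0$. It implies $\|g\|\le\sqrt2\|u\|$, $|y|\le\Lambda$ and $\mu:=\epsilon_2\|g\|^\nu\le\bar\mu$.

With the convention $\operatorname{sign}0=1$, define

$$d=(-8\|u\|u,\ -\Lambda\operatorname{sign}y),\qquad v=-g-\mu d.$$

Then $-g^Td=8\|u\|^3+\Lambda|y|$ and $\|d\|^2\le2\Lambda^2$. Hence

$$v^Td\ge6\|u\|^3,\qquad\|v\|^2=\|g\|^2-2\mu v^Td-\mu^2\|d\|^2\le\|g\|^2.$$

Choose $L_k=v^T/\sqrt{v^Td}-J_k$. Then $B_k=vv^T/v^Td$, and

$$\|B_k\|\le\frac{\|g\|^2}{6\|u\|^3}\le\frac1{\|g\|}.$$

So $k\in K_2$, $\mu_k=\mu$ and $d_k=d$.

Let $\alpha=\alpha_k\le1$. The step lowers $\theta F$ by at most $8\alpha\|u\|^3+32\alpha^2\|u\|^4\le9\alpha\|u\|^3$. Therefore (2.2) implies

$$-9\alpha\|u\|^3-\alpha\Lambda|y|+\tfrac12\alpha^2\Lambda^2\le-\delta\alpha\Lambda|y|.$$

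This gives the upper bound in

$$\rho(1-\delta)|y|\le\alpha\Lambda\le18X+2(1-\delta)|y|.\tag{4.8}$$

The lower bound follows from (2.7) if $\alpha<1$, and from $|y|\le\Lambda$ if $\alpha=1$.

Mark the next iterate by $+$. By (4.8),

$$|y_+|=\big||y|-\alpha\Lambda\big|\le(1-c_2)|y|+18X\le(1-c_2/2)\,C_2X.$$

Also $\|u_+\|\ge(1-8\|u\|)\|u\|>0$, so $X_+\ge(1-c_2/2)X$. Thus (4.7) is preserved.

By (4.7) and (4.8), $\alpha\le(18+2C_2)\bar\mu$. So the $z$-components satisfy (4.1) with stepsize $8\theta\alpha\|u\|$, with $\omega=1+\nu$ and with a suitable $\Gamma$. Lemma 4.2 gives the claim.

If $\nu=0$, take $d=(-8\|u\|u,0)$ and define $v$ and $L_k$ in the same way. Then $y$ stays zero, and for small $\theta$ we again have $k\in K_2$ and $d_k=d$. Since $\alpha\le1$, (4.1) holds with $\omega=1$.

(iii) Take $\Theta=1$, $C_1=0$ and $\theta$ small. If the stepsize is a constant, also scale the term $\frac12\|y\|^2$ by $\theta$, so that this stepsize is at most $1/L$. Then $y$ stays zero, and (4.1) holds with $\omega=0$. □

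## Conclusions

For $C^p$ problems with a bounded level set and Hessian nullity at most $\kappa$ at the stationary points, the regularized factorized quasi-Newton method with rule (N) has worst-case exponent $1+\min\{1,(\kappa-1)/(p-1)\}$ over arbitrary updates. The same number is the exact exponent of the gradient method. For the original rule of Zhou and Zhang, our bound has an exponent larger by $1+\nu$, and it is sharp when $\kappa<n$.

We have not determined the exact exponent for the original rule in all cases with $\kappa=n$. The lower bounds use particular matrices $L_k$, so a specific secant update may do better. The bounds count iterations, and hence Jacobian evaluations, but not the trial points of the line search.

## References

[1] E.G. Birgin, J.L. Gardenghi, J.M. Martínez, S.A. Santos and Ph.L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models.* Math. Program., **163** (2017), 359–368.

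[2] S. Bubeck and D. Mikulincer, *How to trap a gradient flow.* Proc. Conference on Learning Theory (2020).

[3] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points II: first-order methods.* Math. Program., **185** (2021), 315–355.

[4] C. Cartis, N.I.M. Gould and Ph.L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems.* SIAM J. Optim., **20** (2010), 2833–2852.

[5] J.E. Dennis and J.J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods.* Math. Comp., **28** (1974), 549–560.

[6] Y. Diouane, M.L. Habiboullah and D. Orban, *Complexity of trust-region methods in the presence of unbounded Hessian approximations.* Preprint (2024).

[7] S. Gratton, C.-K. Sim and Ph.L. Toint, *Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$.* Preprint (2024).

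[8] R. Jiang, A. Mokhtari and F. Patitucci, *Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods.* Proc. ACM Symposium on Theory of Computing (2025).

[9] C. Josz, *Global convergence of the gradient method for functions definable in o-minimal structures.* Math. Program., **202** (2023), 355–383.

[10] T.W. Liu, *BFGS method and its application to constrained optimization.* Ph.D. thesis, Hunan University (2007).

[11] A. Mokhtari and F. Patitucci, *Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse.* arXiv:2610.40608 (2026).

[12] Yu. Nesterov and B.T. Polyak, *Cubic regularization of Newton method and its global performance.* Math. Program., **108** (2006), 177–205.

[13] F. Rahbarnia, D. Monnet and D. Orban, *A modified quasi-Newton method for unconstrained optimization with nonpositive curvature detection and structured complexity.* arXiv:2611.25133 (2026).

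[14] K. Ueda and N. Yamashita, *On a global complexity bound of the Levenberg-Marquardt method.* J. Optim. Theory Appl., **147** (2010), 443–453.

[15] S.A. Vavasis, *Black-box complexity of local minimization.* SIAM J. Optim., **3** (1993), 60–80.

[16] F. Wang, D. Li and L. Qi, *Global convergence of Gauss-Newton-MBFGS method for solving the nonlinear least squares problem.* Adv. Model. Optim., **12** (2010), 1–19.

[17] H. Whitney, *A function not constant on a connected set of critical points.* Duke Math. J., **1** (1935), 514–517.

[18] H. Yabe and T. Takahashi, *Factorized quasi-Newton methods for nonlinear least squares problems.* Math. Program., **51** (1991), 75–100.

[19] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings.* Math. Ann., **264** (1983), 495–515.

[20] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834, Springer, Berlin (2004).

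[21] J. Zhang, B. O'Donoghue and S. Boyd, *Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations.* SIAM J. Optim., **30** (2020), 3170–3197.

[22] J.Z. Zhang, L.H. Chen and N.Y. Deng, *A family of scaled factorized Broyden-like methods for nonlinear least squares problems.* SIAM J. Optim., **10** (2000), 1163–1179.

[23] W. Zhou and X. Chen, *Global convergence of a new hybrid Gauss-Newton structured BFGS method for nonlinear least squares problems.* SIAM J. Optim., **20** (2010), 2422–2441.

[24] W. Zhou and L. Zhang, *Global convergence of a regularized factorized quasi-Newton method for nonlinear least squares problems.* Comput. Appl. Math., **29** (2010), 195–214.
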